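\documentclass[a4paper,UKenglish]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\prog}{\mathsf{Prog}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Seg}{\mathsf{Seg}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\arw}{\mathsf{arw}}
\newcommand{\Reach}{\mathtt{Reach}}
\newcommand{\Fbig}{\mathbf{F}_{\omega^{\omega^\omega}}}

\title{A Decidability Dichotomy for Verification under TSO with Ordered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study reachability for concurrent programs that run under total store ordering (TSO) and that copy, guess and compare natural or real numbers. The problem is known to be undecidable, and to become decidable when context switches are bounded. We determine the access patterns for which no bound is needed. Each shared variable is a finite-valued flag, a ticket whose value never decreases, or an unrestricted data variable. We assume that fences and single-writer flags are always available, and that a thread may read what it may write. Then reachability is undecidable exactly when some thread may load two tickets written by others and may store to two further tickets or multi-writer flags. Here an unrestricted variable counts as two tickets.

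The decidable side includes finite-state TSO and the bakery protocol with non-decreasing tickets under any placement of fences. With single-writer flags, three tickets are decidable and four are not. The proof rests on a new under-approximation that applies to all programs, covers context bounding and buffer bounding, and comes with a decidable test certifying that no run has been missed. We also show that two single-writer tickets already make reachability $\Fbig$-hard, and thus strictly harder than for finite data.
\end{abstract}

\section{Introduction}

Under Total Store Ordering (TSO), the memory model of x86 processors \cite{OSS09}, a store first enters an unbounded FIFO buffer of its thread and reaches the memory later. A program therefore has infinitely many configurations even if its data are finite. Atig, Bouajjani, Burckhardt and Musuvathi \cite{ABBM10} showed that reachability is nevertheless decidable for finite data, because the buffers can be simulated by lossy channels.

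Many synchronization protocols use tickets, version numbers or epochs that grow without bound. Motivated by Lamport's bakery protocol, Abdulla, Atig, Furbach and Garg \cite{AAFG24} introduced TSO programs over an infinite ordered domain. They proved that reachability is undecidable, and that it is \textsc{PSpace}-complete for runs with a bounded number of contexts. The latter result finds bugs, but it says nothing about runs beyond the bound. It leaves open whether protocols like the bakery belong to a class for which safety can be decided, and where such a class must end.

In this paper, we answer both questions in terms of the way threads access variables. An \emph{architecture} gives the access rights of each thread. It also declares each variable to be a finite-valued \emph{flag}, a \emph{ticket} whose value never decreases, or a \emph{free} data variable. The right to store includes the right to load, and programs may add fences and single-writer flags at will. Call a thread a \emph{relay} if it may load two tickets written by other threads and may store to two further variables that are tickets or multi-writer flags. On either side, one free variable can replace the two variables. Our main result (Theorem~\ref{thm:main}) is:
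\begin{quote}
\emph{Reachability for the programs over an architecture is decidable if and only if the architecture has no relay.}
\end{quote}
There is no bound on contexts, buffers or data. In the decidable case, one can also decide whether the tickets of a given program really never decrease.

The reason for this boundary is as follows. A thread with a long buffer acts as a queue, which it fills by loading and which others drain by observing its stores. With two tickets at one end of the queue, every loss at that end can be detected. A relay can protect both ends and so implements a perfect queue. Any other thread has, at each moment, an end where losses go unnoticed and where the data are sorted. We represent its pending work by a queue of stores or by a queue of loads, depending on which end this is. The choice may change along a run, and one buffer may need both representations at once.

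To handle this, we cut the operations of a thread into \emph{simple segments}, each of which admits one of the two representations. We show that reachability is decidable for every program if at most $k$ segments per thread are unfinished at any time (Theorem~\ref{thm:seg}). This analysis covers context bounded and buffer bounded analysis. Without a relay, $k=3$ suffices for all runs. For arbitrary programs we give a test that certifies that a bound is large enough (Theorem~\ref{thm:cert}). Hence one procedure decides reachability for every program that admits some bound, without being told the bound.

Finally, we prove that reachability is $\Fbig$-hard for two threads with one single-writer ticket each (Theorem~\ref{thm:hard}). So our decidability result cannot be obtained from the finite-data case by any multiply-recursive reduction. We do not prove a matching upper bound.

\section{Related Work}

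The closest work is \cite{AAFG24}. We use its program model, extended with finite tags, and its observation that gaps between values can be enlarged. Its undecidability proof starts from lossy channel systems with data \cite{AAA16}, where data are used to expose losses. Our undecidability proof follows that idea, but has to work with the variables and rights of an arbitrary given relay. The positive results of \cite{AAFG24,AAA16} bound the number of contexts or phases. Bounded analyses of TSO go back to \cite{ABP11,ABP14}. For finite data, \cite{CP26} studies bounded treewidth for several other weak memory models.

Decision procedures for finite-data TSO put memory snapshots into lossy channels \cite{ABBM10} or replace store buffers by load buffers \cite{AABN18}. We use both ideas, for different parts of the same buffer. Guessing an intermediate state and checking it later is familiar from sequentialization \cite{LR09}.

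Our algorithm is an instance of the backward search for well-structured systems \cite{ACJT00,FS01}. Grouping a configuration by data values is standard for nets with ordered data \cite{LNORW08}. Nested orderings on channel contents appear in timed lossy channel systems \cite{AAC12} and priority channel systems \cite{HSS14}, and our two-level losses resemble those of the latter. A classification of topologies that mix lossy and perfect channels over finite alphabets is given in \cite{CS08}.

The papers \cite{AAF23,AAN26} treat parameterized systems, respectively under TSO with thread-local data types and under sequential consistency with shared registers over infinite data. They do not address a fixed set of threads that pass infinite data through store buffers.

\section{Total Store Order (TSO)}\label{sec:tso}

The data domain $\D$ is $\N$ or $\mathbb{R}$. Data are compared by $=$, $\neq$, $<$, $\leq$ and by the gap relations $d+n<d'$ and $d+n\leq d'$ for constants $n\in\N$.

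\paragraph*{Programs}
A program $\prog$ has finitely many threads, a finite set $A$ of \emph{tags} with $0\in A$, and a finite set $\X$ of shared variables. A shared variable holds a \emph{value} $(a,d)\in A\times\D$. It is either a \emph{flag}, whose datum $d$ is always $0$, or a \emph{data variable}. A thread is a finite automaton with private registers over $\D$. Its transitions carry the following operations:
\begin{enumerate}
\item the local operations $r:=r'$, $r:=\circledast$ (choose any datum), and comparisons of two registers;
\item the load $\rd(x,a,r)$, which requires that the value seen for $x$ has tag $a$, and copies its datum to $r$;
\item the store $\wt(x,a,r)$, which writes the value $(a,r)$ to $x$;
\item the atomic operation $\arw(x,a,r,a',r')$, which changes $x$ from $(a,r)$ to $(a',r')$.
\end{enumerate}
For flags the register arguments are omitted. The programs of \cite{AAFG24} are those with $A=\{0\}$ and no flags.

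\paragraph*{TSO Semantics}
A configuration consists of the states and registers of the threads, a FIFO buffer of stores for each thread, and the memory $\Mem$. Initially all tags and data are $0$ and all buffers are empty. A store is appended to the buffer of its thread. At any time, an \emph{update} may move the oldest store of a buffer to the memory. A load of $x$ sees the newest store to $x$ in the buffer of its thread, and sees $\Mem(x)$ if there is none. An $\arw$ needs an empty buffer and the expected value in memory, and it acts on the memory directly. An $\arw$ on a private flag serves as a fence. A run is \emph{complete} if it ends with empty buffers.

A variable is \emph{foreign} to thread $t$ if another thread has a transition that writes it, by $\wt$ or $\arw$. The flags that are not foreign to $t$ are its \emph{own flags}. The \emph{shadow} of $t$ records for each variable the last value that $t$ wrote to it, initially $(0,0)$. The state, registers and shadow form the \emph{local state} of $t$. A load of a non-foreign variable always returns the shadow value, so we count it as a local operation. A load of a foreign variable is a \emph{buffer load} or a \emph{memory load}, according to where its value comes from. A buffer load also returns the shadow value.

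\paragraph*{The Reachability Problem}
A \emph{target} is a Boolean combination of conditions on thread states, conditions on tags in memory, and comparisons by $=$ and $<$ among registers and data in memory. The problem $\Reach$ asks whether some complete run ends in a given target. Since buffers can always be emptied, this includes state reachability.

In the decidability proofs we work over $\QQ$ with the relations $=$ and $<$. To do so, replace gap relations with $n\geq1$ by $<$, and for $\D=\N$ let $\circledast$ choose non-negative data only. A run uses finitely many data. An increasing renaming that fixes $0$ therefore turns each original run into a run over $\QQ$. Conversely, an increasing renaming to multiples of a large integer restores all gaps, as in \cite{AAFG24}. Targets and all properties of runs defined below are invariant under these renamings.

\paragraph*{Architectures}
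An architecture $\Arch$ consists of finitely many threads and finitely many \emph{listed} variables. Each listed variable has the sort \emph{flag}, \emph{ticket} or \emph{free}, the last two being data variables. Each thread has a subset of the rights $\{\rd,\wt,\arw\}$ on each listed variable. We require that the right $\wt$ comes with the right $\rd$, and that each listed variable is accessible to at least two threads.

A program is \emph{over} $\Arch$ if it has the threads of $\Arch$, respects the rights, and each of its unlisted shared variables is a flag written by a single thread. A run is \emph{monotone} if the datum of a ticket in memory never decreases. A program is monotone if all its runs are. We write $\Reach[\Arch]$ for the reachability problem for monotone programs over $\Arch$.

For a thread $t$ we define two sets of listed variables:
\begin{itemize}
\item $\In(t)$ contains the data variables on which $t$ has the right $\rd$ and which another thread may write;
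\item $\Out(t)$ contains the variables on which $t$ has the right $\wt$, except for the flags that no other thread may write.
\end{itemize}
Flags and tickets have \emph{weight} $1$, and free variables have weight $2$. The weight of a set is the sum of the weights of its members. Thread $t$ is a \emph{relay} if there are \emph{disjoint} sets $I\subseteq\In(t)$ and $O\subseteq\Out(t)$, each of weight at least $2$.

\begin{theorem}\label{thm:main}
$\Reach[\Arch]$ is decidable if and only if $\Arch$ has no relay. If $\Arch$ has no relay, it is also decidable whether a program over $\Arch$ is monotone. Both algorithms are uniform in $\Arch$.
\end{theorem}

\begin{corollary}
Let $\Arch$ have at least two threads, each with all rights on $m$ tickets, $u$ free variables and $f$ listed flags. Then $\Reach[\Arch]$ is decidable if and only if $m+2u\leq1$ or $m+2u+f\leq3$.
\end{corollary}
\begin{proof}
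Here $\In(t)$ consists of all data variables and $\Out(t)$ of all listed variables, so either inequality excludes a relay. If both fail, let $I$ be one free variable or two tickets, and let $O$ be the remaining variables. \qed
\end{proof}

\section{Ticket Protocols}\label{sec:bakery}

Algorithm~\ref{alg:bakery} shows the bakery protocol \cite{Lam74} in the form where tickets are never reset \cite{HS08}. As in \cite{AAFG24}, taking the maximum plus one is over-approximated by choosing any larger number.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE $\mathit{flag}_i:=1$
\STATE $r_i:=\circledast$
\STATE for all $j$: load $\mathit{ticket}_j$ and check that it is smaller than $r_i$
\STATE $\mathit{ticket}_i:=r_i$
\STATE for all $j\neq i$: wait until $\mathit{flag}_j=0$ or $(r_i,i)<_{\mathrm{lex}}(\mathit{ticket}_j,j)$
\STATE critical section
\STATE $\mathit{flag}_i:=0$; goto line 1
\end{algorithmic}
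\caption{Thread $i$ of the bakery protocol with increasing tickets}\label{alg:bakery}
\end{algorithm}

The program is monotone, since a thread compares its new ticket with its old one. Thread $i$ loads many tickets, but $\Out(i)=\{\mathit{ticket}_i\}$ has weight $1$, so there is no relay. The variant in \cite{AAFG24} has the same architecture once its Boolean variables are declared to be flags. For each number of threads, Theorem~\ref{thm:main} thus decides mutual exclusion under any placement of fences, including placements that leave the buffers unbounded.

A second family consists of programs with one global non-decreasing version number and any number of multi-writer flags, such as a sequence lock over finite data. The parity of the version is kept in its tag. Here $\In(t)$ has weight at most $1$. In both families one may add data variables that are accessed only by $\arw$. Lamport's original protocol resets tickets to $0$. It is covered by Corollary~\ref{cor:loops} below when each round contains a fence.

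\section{Reachability for Architectures with a Relay}\label{sec:undec}

\begin{theorem}\label{thm:undec}
If $\Arch$ has a relay, then $\Reach[\Arch]$ is undecidable. This holds for state reachability, with Boolean flags and without tags on data variables.
\end{theorem}

We reduce from state reachability for finite automata with one perfect FIFO queue of bits, which is undecidable \cite{BZ83}. We first show how variables of total weight $2$ carry bits reliably in one direction, without acknowledgements.

\paragraph*{Links}
A \emph{link} has a sender and a receiver. We assume that the writes of the sender reach the memory in order, that the receiver acts directly on the memory, and that nobody else changes the variables involved. Besides variables of weight $2$, a link uses two flags $b_0,b_1$ written only by the sender. Indices of $b$ and $p$ are taken modulo $2$. Let $a_1,a_2,\ldots$ be the bits to be sent.

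\emph{One free variable $x$.} Let $d_0=0$. To send $a_i$, the sender chooses $d_i>d_{i-1}$ and writes
\[ b_i:=a_i;\qquad x:=d_i;\qquad x:=d_{i-1}. \]
The receiver has a register $r$, initially $0$. To receive the $i$-th bit, it reads $x$ into $r'$ and checks $r'>r$. It then reads the bit from $b_i$, checks that $x$ now equals $r$, and sets $r:=r'$.

\emph{Two variables $p_0,p_1$, each a ticket or a flag.} The sender \emph{signals} a ticket by writing a datum larger than the previous one. It signals a flag by writing $1$. For a ticket $p$ the receiver has a register $r_p$, initially $0$. A ticket is \emph{at rest} if it equals $r_p$, and a flag is at rest if it is $0$. The receiver \emph{takes} $p$ by reading it and checking that it is not at rest. It then copies the datum read to $r_p$ if $p$ is a ticket, and writes $0$ to $p$ if $p$ is a flag.

To send $a_i$, the sender writes $b_i:=a_i$ and signals $p_i$. To receive the $i$-th bit, the receiver takes $p_i$, reads the bit from $b_i$, and checks that $p_{i+1}$ is at rest. In both kinds of link a failed check blocks the receiver.

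\begin{lemma}\label{lem:link}
In either kind of link, the bits obtained by completed receives form a prefix of the bits sent. After $i-1$ receives, if only the writes for the first $i-1$ bits have reached the memory, the writes for bit $i$ can be interleaved with the $i$-th receive so that it succeeds.
\end{lemma}
The proof is in Appendix~\ref{app:link}.

\paragraph*{Reduction from queue automata}
Let $t$ be a relay with sets $I$ and $O$. We shrink each set to one free variable or two variables of weight $1$. For every variable in $I$ and every flag in $O$, we choose a \emph{helper} other than $t$ that may write it. For every data variable in $O$, we choose a helper other than $t$ that may access it. A helper that has only the right $\arw$ writes by guessing the old value, and reads by guessing the value and writing it back.

One thread other than $t$ is the \emph{master}. It stores the state of the queue automaton and accesses the bit flags of the links. It has each access to $I\cup O$ carried out by the helper of that variable, which holds the associated registers. Unless the master is itself the helper, it uses a handshake on single-writer flags and waits for completion. Master and helpers follow each store by a fence. Together they behave as one sequential \emph{controller} that acts directly on the memory.

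We use $I$ for a link from the controller to $t$, and $O$ for a link from $t$ to the controller. Thread $t$ repeatedly receives a bit and sends it back. It never stores to $I$, because $I$ contains no flag and $I\cap O=\emptyset$. So all its loads read the memory, and Lemma~\ref{lem:link} applies to both links. The controller sends to enqueue and receives to dequeue.

The dequeued bits always form a prefix of the enqueued bits. Hence every automaton state reached by the controller is reachable in the automaton. Conversely, given a run of the automaton, let $t$ receive each bit at once and keep the stores that echo it in its buffer until the bit is dequeued. The program is monotone, since each ticket is changed only by the sender of its link, who writes increasing data. This proves Theorem~\ref{thm:undec}.

\section{Segment Bounded Analysis}\label{sec:seg}

The \emph{history} of a thread in a run is the sequence of its operations, with their values and with the kind (buffer or memory) of each foreign load. A \emph{segment} is a factor of the history that contains no $\arw$. A segment is
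\begin{itemize}
\item \emph{store-simple} if, apart from stores to own flags, all its stores go to one variable and have non-decreasing data;
\item \emph{load-simple} if for each variable, with at most one exception, all its memory loads of that variable return the same datum, and those of the exceptional variable return non-decreasing data.
\end{itemize}
It is \emph{simple} if it is one of the two. Factors of simple segments are simple, and so is any single operation other than $\arw$.

The \emph{window} of a thread at a configuration is the part of its history so far that begins with the oldest store in its buffer. It is empty if the buffer is empty, and it never contains an $\arw$. Let $k\geq1$. A run is \emph{$k$-simple} if each of its windows is a concatenation of at most $k$ simple segments. A run belongs to $\Seg(k)$ if each history can be cut, once for the whole run, into $\arw$ operations and simple segments such that each window meets at most $k$ of these segments. The problem $\Seg(k)$-$\Reach$ asks for a complete run in $\Seg(k)$ that ends in the target.

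\begin{lemma}\label{lem:greedy}
Every run in $\Seg(k)$ is $k$-simple. Every $k$-simple run is in $\Seg(k+1)$.
\end{lemma}
\begin{proof}
The first claim is clear. For the second, cut each stretch between $\arw$ operations greedily into longest simple segments. A simple factor contains the first operations of at most one of these segments: if it contained those of two consecutive segments, the earlier segment could be extended. So a window contains at most $k$ first operations and meets at most $k+1$ segments. \qed
\end{proof}

As in \cite{AAFG24}, a \emph{context} is a part of a run in which only one thread performs operations and updates.

\begin{lemma}\label{lem:simple}
(a) A run with at most $k$ contexts is $k$-simple. (b) A run whose buffers never hold more than $k$ stores is $k$-simple. (c) A complete monotone run of a program over an architecture without a relay is $2$-simple.
\end{lemma}
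\begin{proof}
(a) Consider two memory loads of $x$ in the same window and the same context. At the first load the buffer has no store to $x$. Later stores belong to the window and have not reached the memory, and no other thread moves. So both loads return the same value, and cutting the window by contexts gives load-simple segments.

(b) Cut the window before each store.

(c) Let $w$ be a window of $t$ that is not store-simple. Write $w=uev$, where $u$ is the longest store-simple prefix and $e$ is a store. Let $O\subseteq\Out(t)$ be the set of variables, other than own flags, stored to in $ue$. Let $I\subseteq\In(t)$ be the set of data variables with a memory load in $v$. The stores of $ue$ stay in the buffer throughout $v$, so $I\cap O=\emptyset$.

As the run is complete and monotone, the stores of $t$ to any one ticket have non-decreasing data. Since $ue$ is not store-simple, $O$ has weight at least $2$. Since $t$ is not a relay, $I$ is empty or a single ticket. By monotonicity, $ev$ is load-simple. \qed
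\end{proof}

Emptying the buffers at the end of a run only shortens windows. So every state reachable within $k$ contexts, or with buffers of size $k$, is reached by a complete run in $\Seg(k+1)$. On the other hand, $\Seg(1)$ bounds neither contexts nor buffers.

\subsection{Lower-bound}

We use the fast-growing complexity classes $\mathbf{F}_\alpha$ of \cite{Sch16}. Finite-data TSO reachability lies in $\mathbf{F}_{\omega^\omega}$, by the reduction to lossy channels \cite{ABBM10} and the bounds of \cite{SS11}. This class is closed under multiply-recursive reductions and is strictly contained in $\Fbig$ \cite{Sch16}.

Let $\Arch_2$ have two threads and two tickets. Each thread may store to one of the tickets and load both. This is the architecture of Algorithm~\ref{alg:bakery} for two threads.

\begin{theorem}\label{thm:hard}
$\Reach[\Arch_2]$ and $\Seg(3)$-$\Reach$ are $\Fbig$-hard, where the tag set is part of the input.
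\end{theorem}
We reduce from coverability in Petri nets with ordered data. One thread circulates the marking through the buffer of the other, and renames its data upwards in every round so that the tickets never decrease. The construction is in Appendix~\ref{app:hard}.

\subsection{Decidability}

We proceed in two steps. We first define a channel model with decidable reachability, and then simulate the runs in $\Seg(k)$ in this model.

\paragraph*{Sorted channel machines}
A sorted channel machine has a finite control, a finite alphabet $\Sigma$, finitely many channels, and finitely many registers over $\QQ$ with the local operations of threads. A channel holds a non-empty sequence of \emph{packets}
\[ (d_0,w_0)\cdots(d_n,w_n),\qquad d_0\leq\cdots\leq d_n,\quad w_i\in\Sigma^*. \]
Initially registers are $0$ and channels hold $(0,\epsilon)$. The operations on a channel are:
\begin{itemize}
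\item $\mathsf{reset}(r)$ replaces the content by $(r,\epsilon)$;
\item $\mathsf{new}(r)$ requires $d_n\leq r$ and appends the packet $(r,\epsilon)$;
\item $\mathsf{send}(a)$ appends $a$ to $w_n$;
\item $\mathsf{recv}(a,r)$ requires that $w_0$ starts with $a$, removes this letter, and sets $r:=d_0$;
\item $\mathsf{next}$ requires $n\geq1$ and removes the first packet;
\item $\mathsf{map}(h)$ applies a function $h:\Sigma\to\Sigma$ to all letters;
\item the tests $n=0$ and $n\geq1$.
\end{itemize}
At any time a channel may lose any letter, or any packet other than its first and its last.

\begin{lemma}\label{lem:scm}
State reachability is decidable for sorted channel machines.
\end{lemma}
Because the channels are sorted, a configuration can be listed datum by datum without forgetting the order of any channel. Higman's lemma then gives a well-quasi-order. The proof is in Appendix~\ref{app:scm}.

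\paragraph*{Construction of the machine}
Given $\prog$, $k$ and a target, we build a sorted channel machine $\M$. It keeps the memory $\Mem$ in its control and registers. For each thread $t$ it keeps a local state $\lambda_t$ and a list of at most $k$ \emph{slots}, ordered by age. Initially $\Mem$ and the $\lambda_t$ are as in $\prog$, and there are no slots. A slot simulates one segment and has its own channel and registers. It is \emph{open} or \emph{closed}, and it is a \emph{store slot} or a \emph{load slot}.

A store slot executes its segment when the loads take place, and queues the stores. A load slot executes its segment when the stores reach the memory, and queues the results of the loads until then.

Each rule below concerns one thread $t$. It is a bounded sequence of machine operations that is not interleaved with other rules. To \emph{execute} an operation on a local state means to take a transition of $t$ and update the state, registers and shadow. Slots never execute an $\arw$. To \emph{commit} a value to $z$ means to assign it to $\Mem(z)$ and to replace every letter $(z,\cdot)$ by $(z,\top)$ in all load slots of $t$.

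\begin{description}
\item[(G1)] If $t$ has no slot, it may execute an $\arw$ on $\lambda_t$ and $\Mem$.
\item[(G2)] If $t$ has fewer than $k$ slots and all are closed, it may create an open slot. The channel of the slot is reset with a guessed datum.
\end{description}

On creation, a store slot selects at most one variable $y$, which is not an own flag. Its letters are tag vectors $s\in A^\X$ and marked copies of them.
\begin{description}
\item[(S1)] While open, the slot may execute operations on $\lambda_t$. It may store only to $y$ and to own flags. After a store it sends the tag vector of the shadow. If the store writes datum $d$ to $y$, it performs $\mathsf{new}(d)$ before sending. A load of a foreign $z$ is a buffer load if $z$ is \emph{pending}, as defined below, and reads $\Mem(z)$ otherwise.
\item[(S2)] The slot closes by sending the marked tag vector of the shadow.
\item[(S3)] While oldest, the slot may perform $\mathsf{next}$ at most once and then receive a letter $s$ with datum $d$. It sets the own flags of $t$ in $\Mem$ as given by $s$. If it performed $\mathsf{next}$, it commits $(s(y),d)$ to $y$. If the letter is marked, the slot is removed.
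\end{description}

On creation, a load slot selects at most one foreign variable $x$, guesses a datum $v_z$ for every other foreign $z$, and makes a private copy $\mu$ of $\lambda_t$. Its letters are pairs $(z,a)$ with $z$ foreign and $a\in A\cup\{\bot,\top\}$.
\begin{description}
\item[(L1)] While open, the slot may \emph{sample} a foreign $z$ in one of two ways. It may send $(z,\bot)$. Alternatively, with $\Mem(z)=(a,d)$, it performs $\mathsf{new}(d)$ if $z=x$, checks $d=v_z$ if $z\neq x$, and then sends $(z,a)$.
\item[(L2)] The slot closes by guessing and recording a local state $\nu$ and a set $P\subseteq\X$, and setting $\lambda_t:=\nu$. These predict its final local state and the variables to which it will still store.
\item[(L3)] While oldest, the slot may execute operations on $\mu$. For a load of a foreign $z$, it performs $\mathsf{next}$ at most once and receives a letter $(z,a)$ with $a\neq\bot$ and datum $d$. If $a=\top$, the load is a buffer load. Otherwise it is a memory load, which returns $(a,d)$ if $z=x$ and $(a,v_z)$ if $z\neq x$. A store to $z$ is committed at once. If the slot is closed, the store requires $z\in P$ and may remove $z$ from $P$.
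\item[(L4)] The slot may be removed if it is oldest and closed, $\mu=\nu$, and $P=\emptyset$.
\end{description}

A foreign variable $z$ is \emph{pending} if $t$ has a store slot with $y=z$ and at least two packets, or a closed load slot with $z\in P$. The machine enters its final state when no thread has a slot and the $\lambda_t$ and $\Mem$ satisfy the target.

\begin{lemma}\label{lem:sim}
$\M$ can reach its final state if and only if $\prog$ has a complete run in $\Seg(k)$ that ends in the target.
\end{lemma}
The proof is in Appendix~\ref{app:sim}. Lemmas~\ref{lem:scm} and~\ref{lem:sim} give the following theorem, which makes no assumption on architecture or monotonicity.

\begin{theorem}\label{thm:seg}
$\Seg(k)$-$\Reach$ is decidable, with $k$ part of the input.
\end{theorem}

\subsection{Removing the Bound}

\begin{proof}[of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:undec}, it remains to treat an architecture $\Arch$ without a relay. By Lemmas~\ref{lem:simple}(c) and~\ref{lem:greedy}, all complete monotone runs are in $\Seg(3)$. So Theorem~\ref{thm:seg} decides $\Reach[\Arch]$.

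To decide monotonicity, consider the following target: some thread can execute a store or an $\arw$ that writes to a ticket a datum smaller than the one in memory. A complete run ending in this target extends to a run that is not monotone.

Conversely, take a shortest run that is not monotone. Delete its last step, and then delete the operations in the final window of each thread. These operations have not affected the memory or any other thread. We obtain a complete monotone run with the same final memory. If the deleted last step was an update, its thread now stands just before the corresponding store. If it was an $\arw$, it is still enabled. So this run ends in the target, and it is in $\Seg(3)$. Hence the program is monotone if and only if $\Seg(3)$-$\Reach$ fails for this target. \qed
\end{proof}

A relay is harmless if no single fence-free loop uses its rights. Call a strongly connected component of a thread, taken after deleting its $\arw$ transitions, a \emph{loop}. A loop of $t$ is a \emph{relay loop} if it loads all variables of some $I\subseteq\In(t)$ and stores to all variables of some $O\subseteq\Out(t)$, where $I$ and $O$ are disjoint and each has weight at least $2$.

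\begin{corollary}\label{cor:loops}
For programs without a relay loop, over any architecture, monotonicity is decidable, and so is reachability for the monotone ones.
\end{corollary}
\begin{proof}
Let each thread have at most $N$ states. A window consists of at most $N$ factors that each stay within one loop, joined by single operations. The proof of Lemma~\ref{lem:simple}(c) applies to each factor. So complete monotone runs are $3N$-simple, and we conclude as for Theorem~\ref{thm:main}. \qed
\end{proof}

For arbitrary programs, a bound can be certified automatically.

\begin{theorem}\label{thm:cert}
Given a program and $k$, it is decidable whether all its runs are $k$-simple. Consequently there is one procedure for $\Reach$ that never gives a wrong answer and terminates on every program for which such a $k$ exists.
\end{theorem}
\begin{proof}
The machine $\M$ knows the kind of a load when it executes it. Hence Lemma~\ref{lem:sim} and Theorem~\ref{thm:seg} also hold, with the same proofs, if transitions may prescribe this kind.

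Fix a thread $t$. Add a flag $z$, and make it foreign to $t$ by an unreachable store in a dummy thread. Once in a run, directly before one of its stores, $t$ may store to $z$ and start a monitor. The monitor cuts the subsequent original operations of $t$ greedily into simple segments, and blocks at an $\arw$. It needs finite control and, for each variable, the last datum stored and the last datum returned by a memory load in the current segment. When segment number $k+1$ has begun, $t$ attempts a buffer load of $z$ and then enters an alarm state.

If the alarm state is reached, the monitored operations form a suffix of a window in a run of the original program. By the proof of Lemma~\ref{lem:greedy}, a simple factor contains the first operation of at most one greedy segment. So this run is not $k$-simple.

Conversely, a shortest run that is not $k$-simple is $(k+1)$-simple, and it ends with an offending window of some thread $t$. Insert the store to $z$ before this window, add the steps of the monitor and the load of $z$, and empty the buffers. Local operations do not affect simplicity, and each access to $z$ adds at most two segments to a window. So the alarm state is reached in $\Seg(k+6)$. It therefore suffices to apply Theorem~\ref{thm:seg} for each $t$.

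For the second claim, try $k=1,2,\ldots$ until all runs are $k$-simple, and then solve $\Seg(k+1)$-$\Reach$. \qed
\end{proof}

\section{Conclusion}

We classified the architectures of flags, tickets and free variables for which reachability under TSO is decidable. The only obstacle is a thread that can detect losses at both ends of its buffer. In its absence, three simple segments per thread describe every complete monotone run, and sorted lossy channels can simulate them.

The exact complexity of the decidable cases remains open. It would also be interesting to find the corresponding boundary for partial store ordering, and for programs that have no fences or no auxiliary flags.

\appendix

\section{Proof of Lemma~\ref{lem:link}}\label{app:link}

\paragraph*{One free variable}
Assume inductively that $r=d_{i-1}$ before the $i$-th receive, and suppose that this receive completes. Its first read returns a datum above $d_{i-1}$. So the write $x:=d_i$ for bit $i$ has reached the memory, and so has $b_i:=a_i$.

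Its second read of $x$ returns $d_{i-1}$. Writes for later bits have data at least $d_i$. So at this moment, the latest write to $x$ in memory is the last write for bit $i$. It follows that the first read returned $d_i$, and that $a_{i+2}$ has not yet been written to $b_i$. Thus the bit received is $a_i$, and $r$ becomes $d_i$.

For the second claim, place the first read and the read of $b_i$ between the two writes to $x$, and the remaining read after them.

\paragraph*{Two variables}
We show by induction that, at the final check of the $i$-th receive, exactly $i$ signals have reached the memory and both variables are at rest. For $i=0$ we take the initial configuration.

Suppose the $i$-th receive completes. When it takes $p_i$, this variable is no longer at rest, so signal $i$ has arrived. The receiver does not take $p_{i+1}$ during this receive. Had signal $i+1$ arrived before the final check, $p_{i+1}$ would therefore not be at rest at that check. So exactly $i$ signals have arrived throughout the period from the read of $p_i$ to the final check. Hence taking $p_i$ leaves it at rest. Moreover, $b_i$ holds $a_i$ during this period, since $a_{i+2}$ is written after signal $i+1$.

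For the second claim, let both writes for bit $i$ arrive and then perform the receive. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A \emph{Petri data net} \cite{LNORW08} has a finite set of places. A marking is a finite multiset of tokens $(p,d)$, where $p$ is a place and $d\in\QQ$. A transition consists of multisets of places $F_1,\ldots,F_m$ and $H_1,\ldots,H_m$. It fires by choosing $d_1<\cdots<d_m$ and, for each $i$, replacing the tokens $F_i$ with datum $d_i$ by the tokens $H_i$ with datum $d_i$. Coverability asks whether a marking reachable from a given one contains another given marking, up to an increasing renaming of data. It is $\Fbig$-complete \cite{HSS12}. By adding a transition that consumes the marking to be covered, we may ask instead whether a distinguished transition can ever fire.

Let $t_1,t_2$ be the threads of $\Arch_2$. The non-zero tags are the places and an end marker. A thread sends a message $(a,d)$ by storing $(a,d)$ and then $(0,d)$ to its ticket. It receives by loading a value with a non-zero tag from the other ticket, and then loading a value with tag $0$. As with the separators in \cite{AAFG24}, the messages received form a subsequence of those sent.

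Thread $t_2$ sends back each message that it receives. Thus $t_1$ has a lossy FIFO channel to itself. Every lossless behaviour of this channel is possible, since $t_2$ can receive at once and keep its reply in its buffer.

Thread $t_1$ first sends the tokens of the initial marking, suitably renamed and sorted by datum, followed by the end marker. A marker repeats the last datum sent. Then $t_1$ works in rounds. In each round it chooses a transition and receives messages up to the marker. Consecutive messages with equal data form a \emph{group}. On the fly, $t_1$ sends each group back with a new datum that exceeds all those used before. It may also insert empty groups. It selects $m$ groups in order, withholds $F_i$ from the $i$-th selected group, blocking if this is impossible, and adds $H_i$ to it. It ends the round by sending the marker. The target is the completion of a round for the distinguished transition.

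The data sent never decrease, so the program is monotone. Its size is at most exponential in that of the net. Lossless runs simulate all firing sequences. Conversely, at most one marker is ever in transit. So in a completed round, the tokens received are among those sent in the previous round. Up to renaming, the round therefore deletes some tokens and fires one transition. Deleting tokens never enables a firing sequence, so the reduction is correct.

By Lemmas~\ref{lem:simple}(c) and~\ref{lem:greedy}, all complete runs of the program are in $\Seg(3)$. \qed

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\paragraph*{From TSO runs to runs of $\M$}
Fix a complete run in $\Seg(k)$ and a cut that witnesses this. The machine follows the run step by step, without losses and with the same memory. It uses a store slot for each store-simple segment and a load slot for each other segment. The choices of $y$, $x$ and $v_z$ are those given by simplicity. Channels are reset with a datum below all data of the run, so every $\mathsf{new}$ below is enabled.

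A slot is created just before the first operation of its segment and closed just after the last. It is removed as soon as it is closed and all stores of this and earlier segments have left the buffer. If older slots exist when a slot is created, the oldest one contains the oldest buffered store. After the next operation the window meets all these segments, so there are at most $k$ slots. At an $\arw$ the thread has no slot, and (G1) applies. When a store is updated, its slot is the oldest.

A store slot executes each operation when the run does. It simulates an update by receiving the letter of that store, after $\mathsf{next}$ if it is a store to $y$. It is removed by receiving the marked letter, which changes nothing in memory.

A load slot samples $z$ when the run loads a foreign $z$. It sends $(z,\bot)$ for a buffer load and the actual tag for a memory load. It closes with the actual local state as $\nu$, and with $P$ the set of variables for which its segment has buffered stores. While oldest, it executes on $\mu$ all operations of its segment that the run has executed and that precede all buffered stores. It executes a store when the run updates it. If closed, it removes $z$ from $P$ at its last store to $z$. So (L4) is enabled when the slot is due for removal.

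Consider the letter for a load of $z$. The stores of $t$ to $z$ that are committed between sending and receiving this letter are exactly those that were in the buffer at the time of the load. So the letter becomes $(z,\top)$ exactly if the load was a buffer load, and otherwise it gives the right value. Similarly, whenever (S1) simulates a load, a foreign variable is pending exactly if the buffer contains a store to it. Thus all loads are simulated correctly. At the end no slot remains, and $\M$ enters its final state.

\paragraph*{Schedules}
For the converse we use a form of the usual axiomatic description of TSO (cf.~\cite{OSS09}). Suppose each thread is given a candidate history. By this we mean a sequence of operations that can be executed from its initial local state, in which each foreign load is labelled with its kind and buffer loads return the shadow value. Foreign loads, stores and $\arw$ operations are called \emph{shared}. A \emph{schedule} is a linear order $\prec$ on all shared operations such that:
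\begin{description}
\item[(T1)] Two shared operations of a thread are ordered as in its history, unless the first is a store and the second is a load.
\item[(T2)] A foreign load $e$ of $z$ is a buffer load if and only if some store $e'$ to $z$, earlier in the same history, has $e\prec e'$.
\item[(T3)] Each memory load and each $\arw$ reads the value of the $\prec$-last preceding write to its variable, or the initial value if there is none.
\end{description}

A schedule yields a complete run with the given histories, as follows. Process the shared operations in the order $\prec$. To process an operation $e$ of $t$, let $t$ execute its history up to and including $e$, if it has not done so yet. If $e$ is a store, then perform an update of $t$. At the end, execute the remaining local operations.

By (T1), the only shared operations executed ahead of their turn are stores. Also by (T1), each store is at the head of its buffer at its turn, and each $\arw$ finds an empty buffer. At a foreign load $e$, the buffer holds exactly the earlier stores $e'$ with $e\prec e'$. So (T2) and (T3) give every load and every $\arw$ the right kind and value.

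\paragraph*{From runs of $\M$ to TSO runs}
Fix a run of $\M$, possibly with losses, that reaches the final state. Every slot in it is eventually removed. For each thread, concatenate the operations executed by its slots and its $\arw$ operations, in the order of the steps (G1) and (G2). The checks $\mu=\nu$ ensure that this is a candidate history and that it ends in the final $\lambda_t$.

The segment of each slot is simple. Indeed, the last packet is never lost, so the data of all packets created in a slot are non-decreasing. For a store slot these are the data stored to $y$. For a load slot, the memory loads of $x$ return a subsequence of them, and the memory loads of any other $z$ return $v_z$.

We give each shared operation a \emph{time}, which is one rule application in the run of $\M$.
\begin{itemize}
\item An $\arw$, a load in a store slot, and a store in a load slot get the time of their execution.
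\item A load in a load slot gets the time at which its letter was sent.
\item When a store slot receives a letter, all stores that it executed before sending this letter and that have no time yet get the current time.
\end{itemize}
The marked letter of a store slot is eventually received, so every store gets a time. Let $\prec$ order the operations by time, and stores with equal time as in their history. We check that $\prec$ is a schedule.

\emph{An invariant of store slots.} Losses spare the first and last packets. So, between rule applications, the first packet of a store slot is the one that held the last letter received, or the initial packet if none was received. The last packet is the one created most recently. Packets other than the initial one correspond to the stores to $y$. This has two consequences.
\begin{enumerate}
\item[(i)] The slot has executed a store to $y$ that has no time yet if and only if it has at least two packets.
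\item[(ii)] The stores that get their time in a step (S3) include a store to $y$ if and only if the step performs $\mathsf{next}$. In that case the last such store writes $(s(y),d)$.
\end{enumerate}

\emph{Condition (T1).} Loads get their times while their slot is open, and in the order of the history. Since the slots of a thread are open one after another, its loads are ordered correctly. Stores get their times while their slot is oldest, and in the order of the history, so they are ordered correctly too.

Now let a load precede a store in the history. If they belong to the same slot, the time of the load is no later than its execution, and the time of the store is no earlier than its execution. Otherwise the slot of the load is removed before the store gets its time. Finally, an $\arw$ is executed only when the thread has no slot.

\emph{Condition (T2).} Consider a load of a foreign $z$ in a store slot. The earlier stores to $z$ with a later time are of two types: those executed by an existing store slot that have no time yet, and those that an older load slot has still to execute. The first type is detected by (i). An older load slot is closed, and it will store to $z$ again if and only if $z\in P$. This holds because such a store requires $z\in P$, only such a store removes $z$, and $P$ is eventually empty. So $z$ is pending exactly when (T2) demands a buffer load.

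Now consider a load of $z$ in a load slot. When it is executed, the stores of the thread that have a time are exactly those that precede it in the history. By (ii) and (L3), the thread commits to $z$ exactly when one of its stores to $z$ gets a time. So the letter has become $(z,\top)$ if and only if an earlier store to $z$ has a later time than the load.

\emph{Condition (T3).} After each rule application, $\Mem$ is the result of performing, in the order $\prec$, all writes that have a time. This is immediate for (G1) and (L3). For (S3) it follows for $y$ from (ii). For own flags it holds because no other thread writes them, and $s$ records the last values written by $t$ up to the point where $s$ was sent. Each memory load and each $\arw$ reads the content of $\Mem$ at its time, so (T3) follows.

We obtain a complete run of $\prog$ that ends with the final local states and memory of $\M$, and hence in the target. It remains to bound its windows. Consider a non-empty window that occurs while an operation with time $\tau$ is processed. Its first operation is a store with time at least $\tau$, so the slot of this store is not removed before $\tau$. Its last operation is, or precedes in the history, an operation with time at most $\tau$, so its slot is created before $\tau$. Slots are created and removed in the same order. Hence all slots met by the window exist simultaneously at $\tau$, and there are at most $k$ of them. The run is therefore in $\Seg(k)$. \qed

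\section{Proof of Lemma~\ref{lem:scm}}\label{app:scm}

For configurations $\beta,\gamma$, write $\beta\sqsubseteq\gamma$ if $\beta$ arises from $\gamma$ by losses followed by an automorphism of $(\QQ,<)$. The \emph{size} $|\gamma|$ is the total number of packets and letters. Up to automorphism, there are finitely many configurations of each size, each has finitely many successors, and these can be computed. The relation $\sqsubseteq$ is a decidable quasi-order.

\paragraph*{The order is a well-quasi-order}
Let $e_1<\cdots<e_m$ be the data that occur in $\gamma$. We encode $\gamma$ by its control state and a sequence of $m$ \emph{blocks}. Block $j$ consists of the set of registers with value $e_j$ and, for each channel, the sequence of its packets with datum $e_j$. A packet is represented by its word and two bits that say whether it is first and whether it is last in its channel.

We compare packets by equality of the bits and the subword order. We compare blocks by equality of the register sets and, for each channel, by embedding of the packet sequences. We compare encodings by equality of the control states and embedding of the block sequences. Three applications of Higman's lemma \cite{Hig52}, together with closure under finite products, show that this is a well-quasi-order.

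Suppose the encoding of $\beta$ embeds into that of $\gamma$. The embedding of blocks is an increasing map on data that respects the registers, and it extends to an automorphism of $\QQ$. Since channels are sorted, each channel is the concatenation of its parts in the successive blocks. So the packets of each channel of $\beta$ are mapped in order to packets of $\gamma$ with corresponding data and larger words, first to first and last to last. Hence $\beta\sqsubseteq\gamma$, and $\sqsubseteq$ is a well-quasi-order.

\paragraph*{Small predecessors}
Suppose one operation leads from $\gamma$ to $\gamma'$, and $\beta\sqsubseteq\gamma'$. We claim that there is $\gamma_0\sqsubseteq\gamma$ with $|\gamma_0|\leq|\beta|+4$ from which the same operation leads to some $\gamma_0'\sqsupseteq\beta$.

Fix a copy of $\beta$ inside $\gamma'$. It includes the first and last packet of every channel. In $\gamma$, keep the packets and letters that survive the operation and belong to this copy. If the operation acts on a channel, also keep the first two packets and the last packet of that channel, and the letter received, if any. Lose everything else, and call the result $\gamma_0$.

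The operation is still enabled and has the same effect on the registers. This is because it depends only on the registers, the data of the first and last packets, the existence of a second packet, and the letter received. We make the same choice for $\circledast$. The resulting configuration $\gamma_0'$ has the same first and last packets as $\gamma'$, up to lost letters, and it contains the copy of $\beta$. This proves the claim.

\paragraph*{The algorithm}
Let $U_0$ be the set of configurations in the final state. Let $U_{i+1}$ be the upward closure of the union of $U_i$ and its predecessors under one operation. Losses are steps of the machine, and steps commute with automorphisms. So $\bigcup_i U_i$ is exactly the set of configurations that can reach the final state.

A finite basis of $U_0$ is given by its configurations with one or two empty packets in each channel. Given a finite basis $B$ of $U_i$, add for each $\beta\in B$ all configurations of size at most $|\beta|+4$ that have a successor above $\beta$. By the claim, this yields a finite basis of $U_{i+1}$. Since $\sqsubseteq$ is a well-quasi-order, $U_{i+1}=U_i$ holds for some $i$, and we can detect this by comparing bases. It remains to check whether the initial configuration lies above an element of the basis. \qed

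\end{document}
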